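# Stability for Multiclass Multiserver-job Systems is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiserver-job system, each job holds several servers at once. Under first-come-first-served (FCFS) service, the stability threshold has a closed form when all jobs share one exponential service rate, and when there are two exponential classes. Whether such a formula exists for an arbitrary number of classes has remained open.

We show that, under standard complexity assumptions, it does not. For Poisson arrivals and exponential service, with any number of classes and all parameters written in binary, deciding stability is PSPACE-complete. Hence the saturated system has no product form with efficiently computable factors, unless PSPACE equals the counting hierarchy. The problem remains #P-hard, under Turing reductions, when the number of servers and the ratios of the service rates are polynomial in the number of classes. These lower bounds concern high-precision answers and an unbounded number of classes.

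We also derive a nested product formula for any number of exponential classes. It has an explicit error bound, which vanishes as the service rates separate.

## 1 Introduction

Jobs in a computing cluster request very different numbers of servers and hold them for very different lengths of time. Under FCFS service, a job that does not fit delays everything behind it, and servers stand idle. The first question about such a system is therefore how much load it can carry. That is, what is the threshold $\lambda^*$ below which the arrival rate must stay for the queue to be stable?

### 1.1 Prior stability formulas

Rumyantsev and Morozov [20] found $\lambda^*$ when all jobs have the same exponential service rate. Grosof, Harchol-Balter and Scheller-Wolf [12] found it for two classes with different rates. In both cases $\lambda^*$ is the throughput of a *saturated* system, whose queue never empties and whose steady state has a product form.

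The authors of [12] observe that their product form fails for three or more classes, and they pose that case as the next step. More recently, Baccelli, Olliaro, Ajmone Marsan and Marin [3] expressed $1/\lambda^*$ for general workloads as a growth rate, and left the complexity of evaluating it open. We determine this complexity for exponential classes. Our lower bounds apply to the general model as well.

### 1.2 Novel perspective: Throughput as a function of the number of servers

We study the whole function that maps a number of servers to a throughput. For one class, this function is a staircase. Adding a much slower class transforms it in one of two ways.

- If few of the new jobs are present at a time, the function is replaced by an *average of its translates*.
- If many small jobs are present, they occupy a number of servers proportional to the throughput. The graph of the function is *sheared*.

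We show that alternating these two effects evaluates a quantified formula, using a constant number of classes per quantifier. Grosof et al. [12] found that wastage varies irregularly with two classes. With many classes, it can encode any polynomial-space computation.

### 1.3 Contributions and outline

Section 2 reviews prior work, Section 3 defines the model, and Section 4 states our results. We then prove:

- a nested product formula for well-separated service rates (Section 5);
- PSPACE-completeness of stability for binary-encoded systems (Section 6);
- #P-hardness with polynomially many servers (Section 7).

Sections 8 and 9 discuss the consequences and what remains open.

## 2 Prior work

### 2.1 FCFS multiserver-job model

Beyond [12, 20], explicit thresholds are known mainly for special two-class systems, such as those in which a job needs one server or all of them. Olliaro et al. [17] and Grosof and Ayhan [11] analyze such systems, including limits in which one class is much faster or much rarer. Comte and Grosof [8] explain the two-class product form through the structure of the transition graph.

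For many classes, Grosof et al. [13] express mean response time, up to an additive constant, in terms of the saturated chain. That chain can have exponentially many states. Baccelli et al. [3] estimate the threshold by simulation. None of these papers gives a complexity lower bound.

### 2.2 Complexity of queueing problems

Papadimitriou and Tsitsiklis [18] prove that optimal control of queueing networks is EXP-complete. Gamarnik and Katz [10] prove undecidability of stability for a class of deterministic priority networks. Blondel, Gaubert and Tsitsiklis [5] prove that max-plus Lyapunov exponents are NP-hard to approximate. Moseley et al. [16] prove that evaluating a list-scheduling policy for jobs with two-point durations is #P-hard.

Our system has one queue, no routing and no decisions. Its arrivals are Poisson and its durations are exponential.

### 2.3 Techniques we build on

Replacing a fast subsystem by its throughput is the classical decomposition of Courtois [9]. We bound its error using Stein's method for birth–death chains [7]. Repeated convolution is a known source of #P-hardness in one-dimensional problems [14]. Reaching PSPACE through shifts and bitwise operations on long vectors goes back to Pratt and Stockmeyer [19]. Section 7 uses polynomial interpolation, a standard tool in counting reductions.

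## 3 System model

### 3.1 Non-saturated system

There are $n$ servers and $K$ classes. Class $i$ jobs arrive as an independent Poisson process of rate $\lambda_i$. Each needs $n_i\le n$ servers simultaneously, for an independent $\mathrm{Exp}(\mu_i)$ duration. Jobs start in strict FCFS order. We write $\lambda=\sum_i\lambda_i$ and $\rho_i=\lambda_i/\mu_i$.

### 3.2 Saturated system

In the saturated system, a new job is *drawn* as soon as its predecessor starts. It belongs to class $i$ with probability $\lambda_i/\lambda$. If the $k$th job has need $N_k$ and duration $S_k$, its start time is

$$t_k=\min\Big\{t\ge t_{k-1}:\ N_k+\sum_{l<k}N_l\,\mathbf 1[t_l+S_l>t]\le n\Big\},\qquad t_0=0. \tag{1}$$

Let $\lambda^*=\lim_k k/t_k$ be the throughput. By the saturation rule [2], the non-saturated system is stable if $\lambda<\lambda^*$ and unstable if $\lambda>\lambda^*$ [3, Theorem 5.1].

We call $x=\lambda^*/\lambda$ the *speed*. By Little's law, the mean number of busy servers in the saturated system is $x\sum_i n_i\rho_i$. The *wastage* is $n$ minus this quantity. In particular, $x\le n/\sum_i n_i\rho_i$.

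The right side of (1) is monotone in $t_{k-1}$, in the earlier completion times and in $n$. It also commutes with shifting and scaling time. Induction on $k$ gives the following.

**Lemma 1.** *Start times are nondecreasing in the durations and nonincreasing in $n$. Scaling all durations scales all start times. If the durations change by amounts whose absolute values sum to $\Delta$, no start or completion time moves by more than $\Delta$.*

Thus $x$ is nondecreasing in $n$. Also, changing each $\mu_i$ by a factor in $[1/\theta,\theta]$ changes $x$ by a factor in the same range.

## 4 Overview of results

We begin with the formula. Let $z:\mathbb Z\to[0,\infty)$ be nondecreasing and zero for $c\le0$. For a class with need $m$ and load $\rho$, define a new function $\Phi_{m,\rho}z$ as follows. It is zero for $c<m$. For $c\ge m$, put $B=\lfloor c/m\rfloor$ and

$$\Phi_{m,\rho}z(c)=\sum_{b=0}^{B+1}\hat\pi_b\,z(c-bm),\qquad
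\hat\pi_b\propto\prod_{l=1}^{b}\frac{\rho\,z(c-(l-1)m)}{\min(l,B)}. \tag{2}$$

Here $\hat\pi$ is the steady state of a birth–death chain with birth rates $\beta_b=\rho z(c-bm)$ and death rates $\delta_b=\min(b,B)$.

**Theorem 1.** *Order the classes so that $\mu_1\ge\dots\ge\mu_K$. Let $z_1(c)=\lfloor c/n_1\rfloor^+/\rho_1$ and $z_j=\Phi_{n_j,\rho_j}z_{j-1}$. For $j\ge2$, let*

$$\varepsilon_j=\frac{1+\ln n}{\mu_{j-1}}\left(\frac{4n\lambda_j}{\sum_{i<j}n_i\rho_i}+2\mu_j\right)+\frac{2\lambda_j}{\min_{i<j}\lambda_i}.$$

*If every $\varepsilon_j<1$, then*

$$\prod_{j=2}^K(1-\varepsilon_j)\le\frac{z_K(n)}{\lambda^*/\lambda}\le\prod_{j=2}^K(1+\varepsilon_j).$$

For fixed $n$, needs and loads, the errors vanish as the ratios $\mu_j/\mu_{j-1}$ tend to zero. Evaluating $z_K(n)$ takes $O(Kn^2)$ arithmetic operations.

Let STABILITY be the problem of deciding whether $\lambda<\lambda^*$. Its input is $n$ and the list of triples $(n_i,\lambda_i,\mu_i)$, with rational rates and all numbers in binary.

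**Theorem 2.** *STABILITY is PSPACE-complete. For every fixed $a>0$, it remains PSPACE-hard for instances with distinct needs that satisfy $|\lambda^*/\lambda-1|\ge n^{-a}$. Approximating the wastage to within $n^{1-a}$ servers is also PSPACE-hard.*

To state the consequence for formulas, we define a *product form* to be a polynomial-time algorithm of the following kind. It takes an instance, a state $s$ of the saturated system and an index $l\le2^p$, where $p$ is a fixed polynomial in the input length. It returns a rational $\varphi(s,l)\ge0$ such that the steady-state probability of $s$ is proportional to $\prod_l\varphi(s,l)$. Exponentially many states and factors are allowed. The two-class formula of [12] is of this kind.

**Corollary 1.** *If the saturated system has a product form valid for all $K$, then PSPACE equals the counting hierarchy.*

In Theorem 2, $n$ may be exponential in $K$. Our last theorem shows that small systems are also hard.

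**Theorem 3.** *STABILITY is #P-hard under polynomial-time Turing reductions, even if the needs are distinct and both $n$ and $\mu_{\max}/\mu_{\min}$ are bounded by a fixed polynomial in $K$.*

## 5 Nested product form: Proof of Theorem 1

### 5.1 Two lemmas

Both lemmas are proved in Appendix A. The first says that the initial state has a bounded effect on the saturated system.

**Lemma 2.** *Consider a saturated system on at most $n$ servers in which every class fits. Let $\tau=(1+\ln n)/\mu_{\min}$. Let $Y_k$ list the classes in service just after the $k$th start, with $Y_0$ arbitrary. There is a function $h$ with $\max h-\min h\le\tau$ such that $t_k-k/\lambda^*+h(Y_k)$ is a martingale.*

**Lemma 3.** *Consider a birth–death chain whose birth rates $\beta_b$ are nonincreasing and eventually zero. Suppose its death rates are nondecreasing, with $\delta_0=0<\delta_1$. Let $b$ have the steady-state law, and let $\phi=E\beta_b=E\delta_b$.*

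*(a) $\phi$ is nondecreasing in $\beta$ and in $\delta$. Scaling both by $\theta$ scales $\phi$ by $\theta$.*

*(b) Every finitely supported probability vector $\pi$ satisfies*
$$\Big|\phi-\sum_b\delta_b\pi_b\Big|\le\sum_b|\beta_b\pi_b-\delta_{b+1}\pi_{b+1}|.$$

*(c) Suppose $\delta_b=b$ on the support of the steady state. Then $\operatorname{Var}b\le Eb$. For any $\rho>0$, $b$ can be coupled with a Poisson variable $N$ of mean $\rho$ so that $P(b\ne N)\le E|\beta_b-\rho|$.*

In (2) we have $\Phi z(c)=\phi/\rho$. By part (a), $\Phi z$ is nondecreasing in $c$ and monotone in $z$. Moreover, $\Phi(\theta z)\le\theta\,\Phi z$ for $\theta\ge1$, with the reverse inequality for $\theta\le1$.

### 5.2 Adding one slow class

Let $x_j(c)$ be the speed of classes $1,\dots,j$ on $c$ servers, taken to be zero if one of them does not fit. Then $x_1=z_1$. By the properties of $\Phi$ just listed, Theorem 1 follows by induction once we show that

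$$|\Phi_{n_j,\rho_j}x_{j-1}(c)-x_j(c)|\le\varepsilon_jx_j(c)\qquad(c\le n). \tag{3}$$

Both sides vanish if some class does not fit, so assume that all fit. Call class $j$ *slow* and the earlier classes *fast*. Write $m=n_j$ and $\rho=\rho_j$, and set

$$\Lambda=\sum_{i<j}\lambda_i,\qquad \underline\lambda=\min_{i<j}\lambda_i,\qquad \bar x=\frac{n}{\sum_{i<j}n_i\rho_i},\qquad \tau=\frac{1+\ln n}{\mu_{j-1}}.$$

The fast jobs in service at any moment all finish within mean time $\tau$.

The *level* is the number of slow jobs that have been drawn and have not finished. It lies in $\{0,\dots,B+1\}$. Let $\pi_b$ be the long-run fraction of time spent at level $b$. Let $F_b$ and $J_b$ be the long-run rates of fast and slow draws made at level $b$. Since draws are i.i.d.,

$$J_b=\frac{\lambda_j}{\Lambda}F_b,\qquad J:=\sum_bJ_b=\lambda_jx_j(c).$$

**Downward transitions.** Let $w_b$ be the fraction of time at level $b\le B$ with a slow job waiting, and let $w_{B+1}=0$. Such a job waits only for fast jobs, so $w:=\sum_bw_b\le J\tau$. Balancing the crossings between adjacent levels gives

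$$J_b=\mu_j(\delta_{b+1}\pi_{b+1}-w_{b+1}). \tag{4}$$

**Upward transitions.** Let $R_b$ be the rate of visits to level $b$, counting visits of length zero. Then $\sum_bR_b=2J$. Consider one visit, and condition on the past. Let $H$ be its length and $G$ its number of fast draws. Put $c'=c-bm$.

Suppose first that every fast class fits in $c'$ servers. Once the job initially at the head has started, the fast jobs evolve as a saturated system on $c'$ servers. Continue that system beyond the end of the visit, and let $\sigma_1\le\sigma_2\le\cdots$ be its draw times, measured from the start of the visit.

Whether $G\le k$ is determined by the history up to $\sigma_{k+1}$, the slow jobs' clocks, and the coins that decide which draws are slow. Also $EG<\infty$. Optional stopping in Lemma 2 gives

$$|E[\sigma_{G+1}-\sigma_1]-\gamma\,EG|\le\tau,\qquad\text{where }\gamma=\frac1{\Lambda x_{j-1}(c')}.$$

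Both $E\sigma_1$ and $E[\sigma_{G+1}-H]$ lie in $[0,\tau]$. Hence $|EH-\gamma EG|\le2\tau$. Averaging over visits gives $|\pi_b-\gamma F_b|\le2\tau R_b$.

Suppose instead that some fast class does not fit in $c'$ servers. Then $x_{j-1}(c')=0$. Drawing a job of that class stops all draws for the rest of the visit, so $EG\le\Lambda/\underline\lambda$ and $J_b\le\lambda_jR_b/\underline\lambda$.

In both cases,

$$|\lambda_jx_{j-1}(c-bm)\pi_b-J_b|\le\lambda_j(2\tau\bar x+1/\underline\lambda)R_b. \tag{5}$$

### 5.3 Completing the proof

Put $\beta_b=\rho x_{j-1}(c-bm)$, which is nonincreasing in $b$ by Lemma 1. Equations (4) and (5) give

$$\sum_b|\beta_b\pi_b-\delta_{b+1}\pi_{b+1}|\le2J\rho(2\tau\bar x+1/\underline\lambda)+J\tau.$$

Summing (4) gives $\sum_b\delta_b\pi_b=\rho x_j(c)+w$. By Lemma 3(b),

$$\rho\,|\Phi x_{j-1}(c)-x_j(c)|\le2J\rho(2\tau\bar x+1/\underline\lambda)+2J\tau.$$

Substituting $J=\lambda_jx_j(c)$ and dividing by $\rho$ gives (3). ∎

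## 6 PSPACE-completeness: Proof of Theorem 2

### 6.1 Proof sketch

We reduce from *quantified subset sum*, which is PSPACE-complete [21]. An instance consists of nonnegative binary integers $a_1,\dots,a_q,k^*$ and quantifiers $Q_i\in\{\exists,\forall\}$. The question is whether

$$Q_1b_1\in\{0,1\}\ \cdots\ Q_qb_q\in\{0,1\}:\quad\sum_ia_ib_i=k^*.$$

We first define two operations on monotone functions (Section 6.2). We show that a short sequence of them answers this question (Section 6.3). We then carry out each operation by adding classes in (2) (Section 6.4). Theorem 1 transfers the answer to the true system (Section 6.5). Membership in PSPACE and Corollary 1 are proved in Appendix B.

### 6.2 Programs

A *program* starts with the function $f(y)=\mathbf 1[y\ge0]$ on $\mathbb R$ and applies a sequence of operations with rational parameters.

- A **mix** replaces $f$ by $\sum_i\nu_if(y-d_i)$, for finitely many weights $\nu_i>0$ and distinct shifts $d_i$.
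- A **shear** with parameter $s>0$ replaces $f$ by $g(y)=\sup\{u:u\le f(y-su)\}$.

Each resulting function is nondecreasing, zero far to the left and constant far to the right. A shear moves each point of the graph to the right in proportion to its height:

$$g(y+sf(y))=f(y). \tag{6}$$

Indeed, $u=f(y)$ satisfies the defining inequality at $y+sf(y)$, and no larger $u$ does.

**Proposition 1.** *From an instance of quantified subset sum one can compute, in polynomial time, a program and rationals $y^*,h^*$ and $\Delta\in(0,1]$ with the following properties. The weights of each mix sum to one. The final function is constant on $[y^*-\Delta,y^*+\Delta]$. Its value there is at least $h^*+\Delta$ for a true instance, and at most $h^*-\Delta$ for a false one.*

### 6.3 Programs evaluate quantified formulas

We ignore the normalization of the weights until the end of this subsection. Fix $\omega=40^{-(q+1)}$.

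Let $I$ be an interval of integers and $v:I\to\{-1,0,1\}$. We say that $f$ *stores $v$ at scale $d$ with blur $r$* if there are constants $D,H,P_\sigma,A_\sigma$ such that

$$f\big(P_\sigma+Dk+\sigma d\,v(k)+y\big)=A_\sigma+Hk+\sigma v(k)+\omega\,\mathbf 1[y>0] \tag{7}$$

for all $k\in I$, all $\sigma\in\{-1,0,1\}$ and all $y$ with $r<|y|\le10d$.

Thus each entry of $v$ is represented by three small steps. One is displaced by $dv(k)$, one is displaced by $-dv(k)$, and one is fixed.

A *test* on $v$ is a Boolean function $\ell(k)=\mathbf 1[\sigma v(k-a)<\theta]$, where $\sigma=\pm1$, $\theta=\pm\frac12$ and $a\ge0$ is an integer.

**Lemma 4.** *Suppose $f$ stores $v$ at scale $d$ with blur $r<d/4$, and let $\ell_1,\ell_2$ be tests. One mix followed by one shear produces a function that stores $v'=\ell_1+\ell_2-1$, on the set of $k\in I$ where both tests are defined. The new scale is $d'=d/40$ and the new blur is $r+d'\omega$. The operations and the new constants depend only on the old constants and the parameters of the tests.*

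*Proof.* Let test $i$ have parameters $(\sigma_i,\theta_i,o_i)$, where $o_i$ is its offset $a$. Use the mix

$$\begin{aligned}g(y)={}&\frac1\omega\sum_{i=1}^2\Big[f(y+P_{\sigma_i}-Do_i+4d+d\theta_i)+f(y+P_{-\sigma_i}-Do_i-4d-d\theta_i)\Big]\\&+\sum_{j=-1}^{1}f(y+P_0-4dj),\end{aligned}$$

merging terms whose shifts coincide.

Fix $k$, and put $\xi_i=\sigma_iv(k-o_i)-\theta_i\in\{\pm\frac12,\pm\frac32\}$. Then $\ell_i(k)=1$ exactly when $\xi_i<0$. Measured from $Dk$, the two terms for test $i$ have steps of height 1 at $-4d+d\xi_i$ and $4d-d\xi_i$. The last three terms have steps of height $\omega$ at $-4d$, $0$ and $4d$.

We evaluate $g$ at $Dk-4d\sigma+y$, where $\sigma\in\{-1,0,1\}$ and $r<|y|\le d/4$. This point is at distance more than $r$ and at most $10d$ from each of the seven steps. So (7) applies to every term.

The contributions $\pm\sigma_iv(k-o_i)/\omega$ cancel in pairs. The number of unit steps to the left of our point is

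- $\ell_1+\ell_2=1+v'(k)$ when $\sigma=1$;
- $2$ when $\sigma=0$;
- $4-\ell_1-\ell_2=3-v'(k)$ when $\sigma=-1$.

Consequently

$$g(Dk-4d\sigma+y)=A'_\sigma+H'k+\sigma v'(k)+\omega\mathbf 1[y>0],$$

where $H'=(3+4/\omega)H$ and $A'_\sigma$ does not depend on $k$ or $v$.

Now shear with parameter $d'$. By (6), this value moves to the point

$$(-4d\sigma+d'A'_\sigma)+(D+d'H')k+\sigma d'v'(k)+\big(y+d'\omega\mathbf 1[y>0]\big).$$

Since $10d'=d/4$, this is (7) for $v'$, with the stated scale and blur. ∎

*Proof of Proposition 1.* Let $N$ be a power of two larger than $k^*+1+\sum_ia_i$. Apply the mixes $f\mapsto f+f(\cdot-400\cdot2^i)$ for $0\le i<\log_2N$. The result has a unit jump at $400k$ for each $0\le k<N$.

For $v=\pm1$, let $\nu^v$ place mass $2-v$ at each of $\pm150$, mass $2+v$ at each of $\pm50$, and mass $\omega$ at each of $0,\pm(100+v)$. Mix with the sum of $\nu^{+1}$ and the translate of $\nu^{-1}$ by $-400N$.

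The result stores the vector on $[-N,N-1]$ that equals $1$ for $k\ge0$ and $-1$ for $k<0$. The scale is 1 and the blur is 0. The constants are $D=400$, $H=8+3\omega$, $P_\sigma=100\sigma$, and

$$(A_{-1},A_0,A_1)=(NH+2,\ NH+4+\omega,\ NH+6+2\omega).$$

Let $u_i(k)$ be the truth value of $Q_{i+1}b_{i+1}\cdots Q_qb_q:\sum_{l>i}a_lb_l=k$. Then $u_q(k)=\mathbf 1[k=0]$, and

$$u_{i-1}(k)=\begin{cases}u_i(k)\wedge u_i(k-a_i)&\text{if }Q_i=\forall,\\u_i(k)\vee u_i(k-a_i)&\text{if }Q_i=\exists.\end{cases}$$

Apply Lemma 4 to the tests $v(k)>\frac12$ and $v(k-1)<-\frac12$. The new stored vector is $u_q$.

Inductively, suppose the stored vector $v$ satisfies $u_i=\mathbf 1[v>\theta]$ for a known $\theta=\pm\frac12$. Then $u_i(k)$ and $u_i(k-a_i)$ are tests. After applying Lemma 4 to them, their conjunction is $\mathbf 1[v'>\frac12]$ and their disjunction is $\mathbf 1[v'>-\frac12]$.

We use Lemma 4 a total of $q+1$ times. The blur stays below $\omega/39$, and hence below a quarter of the scale. The interval of stored entries always contains $k^*$. Each application adds $O(q)$ bits to the constants.

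At the end, $u_0=\mathbf 1[v>\theta]$. Set $y^*=P_1+Dk^*-5d$ and $h^*=A_1+Hk^*+\theta$. By (7), the final function equals $h^*+v(k^*)-\theta$ on $[y^*-d,y^*+d]$. This differs from $h^*$ by at least $\frac12$, in the required direction.

Finally, we normalize each mix. Dividing a function by $Z$ commutes with a shear, provided that the shear parameter is multiplied by $Z$. Normalization therefore only divides the final function by a known rational with polynomially many bits. We rescale $h^*$ and choose $\Delta$ accordingly. ∎

### 6.4 Job classes execute programs

Let the program have $T$ operations, producing functions $f_0,\dots,f_T$ with values in $[0,1]$. Choose an integer $W$ that bounds $T$, $|y^*|$, the absolute values of all shifts, all shear parameters, and the number of terms in each mix. Take it large enough that every $f_t$ is 0 on $(-\infty,-W]$ and 1 on $[W,\infty)$.

We choose the remaining parameters in the following order. Here $C$ is a large absolute constant.

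1. The tolerances are $\zeta_t=4^{t-T}\Delta/4$.
2. The amplitude $\eta$ is the reciprocal of an integer, with $\eta\le\zeta_0e^{-T}/(CW)$.
3. The radii are $R_T=4W$ and $R_{t-1}=8W\eta^{-2}R_t$.
4. The unit $L\ge W^2\eta^{-5}$ is an integer such that $L$ times every shift is an integer.

All of these can be chosen with polynomially many bits.

We add classes one at a time, and write $z$ for the current function in Theorem 1. After operation $t$ we will have explicit reals $c_t,\alpha,\kappa$ with $\alpha\ge1$, $\alpha+\kappa\le1+\eta$ and $\kappa\ge\eta e^{-t}$, such that

$$f_t(y-\zeta_t)-\zeta_t\le\frac{z(c)-\alpha}{\kappa}\le f_t(y+\zeta_t)+\zeta_t \tag{8}$$

for every integer $c=c_t+Ly$ with $|y|\le R_t$. We call this range of $c$ the *window*. On the window, $|z-1|\le2\eta$. By monotonicity, $0\le z\le2$ everywhere to its left.

**The first class.** Take $n_1=R_0L+1$ and $\rho_1=1/\eta$, so that $z(c)=\eta\lfloor c/n_1\rfloor^+$. Then (8) holds with $c_0=(1/\eta+1)n_1$, $\alpha=1$ and $\kappa=\eta$.

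Every later need $m$ will be smaller than $n_1$, and $z$ always vanishes below $n_1$. So $\hat\pi_b>0$ in (2) implies $b\le B$. Lemma 3(c) therefore applies, and

$$\Phi z(c)=Ez(c-mb)=Eb/\rho. \tag{9}$$

Assume now that (8) holds after operation $t-1$. Write $f=f_{t-1}$, $g=f_t$ and $\zeta=\zeta_{t-1}$.

**Executing a mix.** Suppose $g(y)=\sum_{i=1}^k\nu_if(y-d_i)$. Put $M=2R_t\ge8W$. Add $k$ classes, with needs $m_i=L(M+d_i)\le2ML$ and loads $\nu_i$. Let $N_1,\dots,N_k$ be independent Poisson variables with means $\nu_1,\dots,\nu_k$.

Let $z^l$ be the function after $l$ of these classes have been added. Let $U_l$ be the old window with an interval of length $2lML\eta^{-2}$ removed from its left end. We claim that on $U_l$,

$$|z^l(c)-1|\le2\eta+O(l\eta^2)\le3\eta,\qquad z^l(c)=Ez\Big(c-\sum_{i\le l}m_iN_i\Big)+O(l\eta^2), \tag{10}$$

with absolute implied constants.

We argue by induction on $l$. Fix $c\in U_l$, and let $b$ be the variable in (9) for the $l$th class. Since $z^l\le z$, we have $Eb\le2$. By Markov's inequality, $b$ and $N_l$ are at most $\eta^{-2}$ except with probability $O(\eta^2)$. When they are, $c-m_lb$ and $c-m_lN_l$ lie in $U_{l-1}$, where $|z^{l-1}-1|\le3\eta$. This proves the first part of (10).

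It also lets Lemma 3(c) couple $b$ and $N_l$ so that they differ with probability $O(\eta)$. Inside $U_{l-1}$, a mismatch changes $z^{l-1}$ by at most $6\eta$. Hence

$$z^l(c)=Ez^{l-1}(c-m_lN_l)+O(\eta^2),$$

and the second part of (10) follows.

Set $c_t=c_{t-1}+LM$, and let $c=c_t+Ly$ with $|y|\le M/2$. Then $c\in U_k$. The total $\sum_iN_i$ is Poisson with mean 1. In the coordinates of the old window, the argument of $z$ in (10) is as follows.

- With probability $1/e$, the total is 0. The argument is $M+y\ge4W$, where $f=1$.
- With probability $\nu_i/e$, the total is 1 and comes from class $i$. The argument is $y-d_i$.
- Otherwise the total is at least 2. The argument is at most $y-M+2W\le-2W$, where $f=0$.

The argument leaves the old window with probability $O(\eta^2)$. Applying the old bound (8) in each case gives the new one, with $\alpha'=\alpha+\kappa/e$ and $\kappa'=\kappa/e$. The horizontal error is $\zeta$. The vertical error is $e\zeta+O(W\eta^2/\kappa')$, which is at most $4\zeta$ by our choice of $\eta$.

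**Executing a shear.** Suppose $g$ is the shear of $f$ with parameter $s$. Add one class with need $m=t$ and load $\rho=sL/(\kappa m)$. Keep $\alpha$ and $\kappa$, and set $c_t=c_{t-1}+sL\alpha/\kappa$.

Let $c=c_t+Ly$ with $|y|\le R_t$, and write $\Phi z(c)=\alpha+\kappa h$. By (9),

$$c-mEb=c_{t-1}+L(y-sh),\qquad mEb\le2sL/\kappa.$$

Since $\kappa\ge\eta^2$, both $c$ and $c-mEb$ lie in the old window, at distance at least $L$ from its ends. By Lemma 3(c) and Chebyshev's inequality,

$$P(|mb-mEb|>\zeta L)\le\frac{2W^2}{\kappa\zeta^2L}\le\frac{\kappa\zeta}{2}.$$

Applying (8) to $\Phi z(c)=Ez(c-mb)$ now gives

$$f(y-sh-2\zeta)-2\zeta\le h\le f(y-sh+2\zeta)+2\zeta.$$

By the right inequality, $u=h-2\zeta$ satisfies $u\le f(y+2\zeta-su)$. So $h-2\zeta\le g(y+2\zeta)$. By the left inequality, every $u>h+2\zeta$ satisfies $u>f(y-2\zeta-su)$. So $g(y-2\zeta)\le h+2\zeta$. This proves (8) after operation $t$.

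### 6.5 Completing the proof

We have constructed polynomially many classes. Their needs are distinct: the shear needs are distinct and below $L$, while the needs of different mixes lie in disjoint ranges above $L$.

Let $n$ be an integer within 1 of $c_T+Ly^*$. By (8) and Proposition 1, $z_K(n)$ differs from $\alpha+\kappa h^*$ by at least $\frac34\kappa\Delta$. It is larger exactly when the instance is true.

Set $\lambda_j=\psi^j$ and $\mu_j=\lambda_j/\rho_j$, for a small rational $\psi$. Each $\varepsilon_j$ in Theorem 1 is at most $\psi\,2^{\mathrm{poly}}$. So polynomially many bits of $\psi$ suffice to order the service rates and to ensure $|x-z_K(n)|\le\kappa\Delta/8$.

The shear loads involve the constant $e$, so we round the $\mu_j$ to rationals. By Lemma 1, polynomially many bits suffice to change $x$ by at most a further $\kappa\Delta/8$.

Choose a rational $x^*$ within $\kappa\Delta/4$ of $\alpha+\kappa h^*$, and multiply every arrival rate by $x^*$. This leaves $\lambda^*$ unchanged, so the final system has $\lambda^*/\lambda=x/x^*$. Since $x^*\le2$, we obtain

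$$\lambda^*/\lambda\ge1+\kappa\Delta/8\ \text{ for a true instance},\qquad\lambda^*/\lambda\le1-\kappa\Delta/8\ \text{ for a false one}.$$

This proves PSPACE-hardness.

The gap $\kappa\Delta/8$ does not depend on $L$, and $n\ge L$. For fixed $a$, we can therefore pad $L$ with polynomially many bits until the gap is at least $4n^{-a}$.

The windows are nested, so $n\le(1/\eta+2)n_1$. Since $x^*=1+O(\eta)$, the final system has $\sum_in_i\rho_i\ge n/2$. Its wastage thus differs from the known number $n-\sum_in_i\rho_i$ by at least $2n^{1-a}$, and the sign of the difference gives the answer. ∎

## 7 Polynomially many servers: Proof of Theorem 3

We compute the permanent of an $r\times r$ zero–one matrix $A$, with $r\ge2$. This problem is #P-hard [22].

We first encode perfect matchings as finite sequences of deterministic jobs. We then count these sequences using expected makespans. Finally, we recover the expected makespans from stability thresholds.

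### 7.1 Encoding perfect matchings

Let $T=r(r+1)$, and call $[u-1,u)$ *slot $u$*, for $1\le u\le T$. A matching will be represented by $r$ jobs that start at times $1,\dots,r$ and end at the times $E_j=r(j+1)$, $1\le j\le r$. The difference $E_j-i$ determines the pair $(i,j)$. The number of these jobs in service during slot $u$ is

$$h_u=\#\{i\le r:i<u\}-\#\{j:E_j<u\}.$$

Put $k_u=(r+1)(T^6+T^3u+u^2)$ for $1\le u<T$, and $k_0=k_T=0$. Let $s_u=k_{u-1}+k_u+h_u$ and $N=Tk_{T-1}$. We use $n_0=(T+2)N$ servers and the following job types. Zero needs and zero durations will be removed later.

| Type | Need | Duration | Required number |
|---|---|---|---|
| edge $(i,j)$, for $A_{ij}=1$ | $1$ | $E_j-i$ | $r$ in total |
| clock $u$, for $1\le u<T$ | $k_u$ | $2$ | $T-1$ in total |
| tick | $N$ | $1$ | $T$ |
| barrier $u$, for $1\le u\le T$ | $n_0-N-s_u+1$ | $0$ | $T$ in total, exactly one with $u=1$ |
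| tail | $0$ | $2T$ | $1$ |
| probe | $0$ | $3T-\frac23$ or $3T-\frac13$ | $1$ |

We run the construction twice, once with each duration of the probe.

A *word* is a finite sequence of types, served according to (1) from an empty system. It is *admissible* if it has the required numbers of jobs and

$$\sum_{\text{barriers}}s_u=\sum_{\text{edge and clock jobs}}\text{need}\times\text{duration}. \tag{11}$$

Admissible words have length $m=r+3T+1$.

In an admissible word, only barriers ever wait at the head of the queue. Barrier $u$ waits while at least $N+s_u$ servers are busy. The edge and clock jobs together need fewer than $N$ servers, so a barrier can wait only while a tick is in service. Hence all start times are integers in $[0,T]$.

Call an admissible word *tight* if its probe starts at time 0 and its tail starts at time $T$.

**Lemma 5.** *The number of tight words is $C_r\operatorname{perm}(A)$, where $C_r$ is a positive integer depending only on $r$.*

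*Proof.* In a tight word, some barrier is waiting throughout $[0,T)$. So each slot contains exactly one tick. A barrier cannot wait in two consecutive slots, because a tick starts between them. Thus each of the $T$ barriers waits in exactly one slot.

In a slot where barrier $u$ waits, the edge and clock jobs have total need at least $s_u$. By (11), all these inequalities are equalities, and all edge and clock jobs finish by time $T$.

The total need in a slot determines the number of edge jobs and the number of clocks. It also determines the sum of the clocks' indices and the sum of their squares. So the slot of barrier $u$ contains exactly $h_u$ edge jobs and the clocks $u-1$ and $u$, omitting the nonexistent clocks $0$ and $T$.

Form a graph on the slots, in which each clock job joins the two slots it occupies. Every degree is 1 or 2, and there are $T-1$ clock jobs. So exactly two slots have degree 1. One holds barrier 1, and the other must hold barrier $T$.

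These two slots are joined by a path. Along it, the clock indices change by one at each step and run from 1 to $T-1$. The path therefore uses every clock and visits every slot. Since clocks join adjacent slots, the barriers appear in increasing or decreasing order.

In the increasing case, slot $u$ contains $h_u$ edge jobs. There are only $r$ edge jobs, so exactly one starts at each of $1,\dots,r$ and exactly one ends at each $E_j$. They form a perfect matching of $A$. The decreasing case is the mirror image in time.

Conversely, fix a matching and one of the two directions. For each slot in turn, list the tick, clock and edge jobs that start there, in any order, followed by the slot's barrier. Insert the probe anywhere before the first barrier, and put the tail last. These are exactly the tight words for that matching and direction. Their number does not depend on the matching. ∎

### 7.2 Counting tight words by expected makespans

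The *makespan* of a word is its last completion time. In a tight word, the tail finishes last. In any other admissible word, the probe finishes last. In both cases the margin is at least $\frac13$. So lengthening the probe adds $\frac13$ to the makespan exactly when the word is not tight.

We now make the durations random. Let $\theta=1/(20m)$. Replace each duration $d$ by $(d+\theta)Y$, where each job has an independent copy of

$$Y=\frac1H\sum_{l=R+1}^{2R}\frac{Z_l}{l},\qquad H=\sum_{l=R+1}^{2R}\frac1l,$$

and the $Z_l$ are independent $\mathrm{Exp}(1)$ variables. Then $EY=1$. Bernstein's inequality gives $P(|Y-1|>u)\le2e^{-cRu^2}$ for $0<u\le1$, with an absolute constant $c>0$.

Suppose all $m$ copies of $Y$ are within $\theta/(4T)$ of 1. Then the durations change by at most $2m\theta=\frac1{10}$ in total. By Lemma 1, the identity of the last job to finish is unchanged. On this event, lengthening the probe adds $Y_{\rm probe}/3$ to the makespan of a non-tight word, and nothing to that of a tight word. In every case, the increase lies in $[0,Y_{\rm probe}/3]$.

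Let $\Sigma_{\rm long}$ and $\Sigma_{\rm short}$ be the sums of the expected makespans of all admissible words, for the two probes. There are only $2^{\mathrm{poly}(r)}$ such words. So a polynomially large $R$ ensures that

$$\Big|3(\Sigma_{\rm long}-\Sigma_{\rm short})-\big(\#\text{admissible}-\#\text{tight}\big)\Big|<\tfrac14. \tag{12}$$

Admissibility prescribes the values of eight additive statistics, each polynomially bounded. Shift each statistic to be nonnegative, and combine them as digits in a large base. This gives polynomially bounded integers $\chi(\text{type})\ge0$ and $\chi^*$ such that a word of length $m$ is admissible exactly when its $\chi$-values sum to $\chi^*$. In particular, admissible words can be counted by dynamic programming.

It remains to compute the two sums in (12) to a small constant error.

### 7.3 Recovering expected makespans from thresholds

Given weights $w$ on a set of types or classes, define

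$$F_l(w)=\sum_{\text{words of length }l}\Big(\prod_{\text{jobs}}w_{\text{job}}\Big)E[\text{makespan}].$$

Each sum in (12) is the coefficient of $\xi^{\chi^*}$ in $F_m(w)$, where $w_{\rm type}=\xi^{\chi(\rm type)}$. We can find it by interpolation at polynomially many integers $\xi$. This interpolation, like those below, magnifies errors by at most $2^{\mathrm{poly}(r)}$.

**Exponential classes.** The density of $(d+\theta)Y$ is a signed combination of the exponential densities with rates $lH/(d+\theta)$, $R<l\le2R$. The coefficients are the rationals $\prod_{l'\ne l}l'/(l'-l)$. Expected makespan is linear in the density of each job. So it suffices to evaluate $F_m$ for polynomially many exponential classes, with signed weights.

Write the signed weights as $w^+-w^-$, with $w^+$ and $w^-$ positive. Then $F_m(w^++uw^-)$ is a polynomial in $u$ of degree at most $m$. Its values at $u=0,\dots,m$ determine its value at $-1$. So positive weights suffice.

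**Distinct positive needs.** Number the exponential classes $1,\dots,K'$, and put $C'=mK'+1$. If class $i$ has need $k$, change its need to $C'k+i$. Use $n=C'n_0+C'-1$ servers. A set of at most $m$ jobs now fits exactly when it did before, so $F_m$ is unchanged.

**Using the oracle.** Add a class with need $n$ and service rate 1. For small $u>0$, give class $i$ probability $uw_i$, and give the new class probability $p_0=1-u\sum_iw_i$. The saturated system regenerates whenever an $n$-server job finishes. A cycle contains $1/p_0$ jobs on average, so

$$\frac1{\lambda^*}=p_0\Big(1+p_0\sum_{l\ge1}u^lF_l(w)\Big). \tag{13}$$

Here $n$ and $\mu_{\max}/\mu_{\min}$ are polynomial in $r$, and the number of classes is at least $r$. Binary search with a STABILITY oracle finds $\lambda^*$, and hence the series in (13), to any polynomial number of bits.

Evaluate the series at $u=u_0,2u_0,\dots,(m+1)u_0$. Since $F_l(w)\le l(\sum_iw_i)^l/\mu_{\min}$, the terms with $l>m$ contribute at most $u_0^{m+1}2^{\mathrm{poly}(r)}$. The leading coefficient of the degree-$m$ interpolating polynomial is therefore within $u_02^{\mathrm{poly}(r)}$ of $F_m(w)$. Taking $u_0=2^{-\mathrm{poly}(r)}$ gives the precision we need.

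By (12), rounding now yields $C_r\operatorname{perm}(A)$. Running the same procedure on the identity matrix yields $C_r$. ∎

## 8 Lessons learned about stability

### 8.1 Many classes and distinct rates are hard in combination

With two classes, the formula of [12] can be evaluated in time polynomial in $n$ and the input length. The same is true for any number of classes with one common rate $\mu$. In that case, [20] gives $1/\lambda^*=E[1/\sigma]/\mu$, where $\sigma$ is the largest $k$ such that $N_1+\dots+N_k\le n$. The law of $\sigma$ is found by repeated convolution.

Theorem 3 shows that no such algorithm covers many classes with distinct rates, unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

### 8.2 Approximation is easy in the regime of Theorem 3

By Lemma 2, $|Et_k/k-1/\lambda^*|\le\tau/k$. Also $\lambda^*\le n\mu_{\max}$, and $E[(t_k/k)^2]\le2/\mu_{\min}^2$ because $t_k$ is at most the sum of the first $k$ durations.

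So averaging independent simulations estimates $\lambda^*$ to relative error $\epsilon$, with probability at least $\frac34$, using a number of simulated jobs polynomial in $n$, $\mu_{\max}/\mu_{\min}$ and $1/\epsilon$. This guarantee deteriorates as the rates separate, which is when Theorem 1 becomes accurate.

## 9 Conclusion and Discussion

We have shown that stability of the FCFS multiserver-job system with exponential classes is PSPACE-complete, and that it remains #P-hard with polynomially many servers. A product form does survive in the limit of separated service rates, but it is nested once per class. That nesting is what allows the system to evaluate quantifiers.

Our hard instances are carefully constructed, and we make no claim about typical workloads. Three questions remain.

1. For fixed $K$, the saturated chain has $O(n^K)$ states, and our results do not exclude a formula specific to that $K$. Is there a useful one for three classes?
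2. Does PSPACE-hardness persist when $n$ is polynomially bounded?
3. Can $\lambda^*$ be approximated to any fixed relative error in polynomial time, with no restriction on $n$ or on the service rates?

## Appendix A: Proofs deferred from Section 5

### A.1 Proof of Lemma 2

The chain $(Y_k)$ is finite. It has one recurrent class, since every state leads to the state filled with class 1 jobs. Let $P$ be its transition matrix, and let $V_k(y)=E[t_k\mid Y_0=y]$.

The Poisson equation $h+1/\lambda^*=V_1+Ph$ has a solution. This gives the martingale, and also the identity $V_k=k/\lambda^*+h-P^kh$.

The initial jobs all finish within mean time $\tau$, which bounds the expected maximum of at most $n$ exponentials with rates at least $\mu_{\min}$. By the monotonicity of (1),

$$V_k(\emptyset)\le V_k(y)\le V_k(\emptyset)+\tau.$$

The Cesàro averages of $P^kh$ converge to a constant. So the Cesàro averages of $V_k(y)-V_k(y')$ converge to $h(y)-h(y')$. Hence $|h(y)-h(y')|\le\tau$. ∎

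### A.2 Proof of Lemma 3

**(a)** Raising the birth rates raises the steady state stochastically, and so raises $E\delta_b$. Raising the death rates lowers it stochastically, and so raises $E\beta_b$. Scaling all rates leaves the steady state unchanged.

**(b)** Let $Z^b_t$ be the chain started at $b$, and put

$$g_b=\int_0^\infty E\big[\delta(Z^{b+1}_t)-\delta(Z^b_t)\big]\,dt.$$

Couple the two copies so that they remain adjacent until they merge. Because $\beta$ is nonincreasing, they merge at rate at least $\delta(Z^{b+1}_t)-\delta(Z^b_t)$. They merge only once, so $0\le g_b\le1$.

The $g_b$ are the increments of a solution of the Poisson equation for $\delta$. That is, $\beta_bg_b-\delta_bg_{b-1}=\phi-\delta_b$. Multiplying by $\pi_b$ and summing gives

$$\phi-\sum_b\delta_b\pi_b=\sum_bg_b(\beta_b\pi_b-\delta_{b+1}\pi_{b+1}),$$

which proves (b).

**(c)** Detailed balance gives $E[b(b-1)]=E[b\beta_b]$. Since $\beta$ is nonincreasing, this is at most $Eb\cdot E\beta_b=(Eb)^2$. Hence $\operatorname{Var}b\le Eb$.

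For the coupling, view the chain as a population with independent $\mathrm{Exp}(1)$ lifetimes. Run it beside a second population with constant birth rate $\rho$, whose steady state is Poisson. Let the two share births at rate $\min(\beta_b,\rho)$, and let shared individuals die together.

In steady state, unshared individuals are born at mean rate $E|\beta_b-\rho|$ and live for mean time 1. Their expected number is therefore $E|\beta_b-\rho|$, and this bounds $P(b\ne N)$. ∎

## Appendix B: Proofs deferred from Section 6

### B.1 Membership in PSPACE

Describe a state by the number of jobs of each class in service and the class of the job at the head. There are at most $K(n+1)^K$ states.

Consider the discrete chain that makes one move at a time. If the head job fits, it starts and a new job is drawn. Otherwise one job completes. The transition probabilities are computable in polynomial time, and there is one recurrent class.

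Let $\pi$ be the stationary vector, and let $\nu_s$ be the total completion rate in state $s$. Summing over the states in which the head job does not fit, we have

$$\lambda^*=\frac{\sum_s\pi_s}{\sum_s\pi_s/\nu_s}.$$

By Cramer's rule, comparing this with $\lambda$ requires only determinants, sums and products, on inputs of exponential length. These operations have uniform circuits of polylogarithmic depth [4, 15], and so use space polylogarithmic in their input length [6]. Each input bit can be recomputed when needed. The total space is therefore polynomial. ∎

### B.2 Proof of Corollary 1

Given a product form, $\lambda<\lambda^*$ holds exactly when

$$\sum_s(\nu_s-\lambda)\prod_l\varphi(s,l)>0.$$

After clearing denominators, this asks for the sign of an exponentially long sum of exponentially long products of integers. The bits of these integers are computable in polynomial time.

Iterated sums and products have DLOGTIME-uniform threshold circuits of constant depth [15]. On exponentially long inputs with polynomial-time computable bits, such circuits compute predicates in the counting hierarchy [1]. So STABILITY would lie in the counting hierarchy. That hierarchy is contained in PSPACE, and by Theorem 2 the two would be equal. ∎
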